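# A Sharp Insertion Threshold for Adaptive Tracking with Binary Observations under Unknown Data Tampering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many known bits must be inserted into a tampered binary channel for an adaptive controller to track as well as one that knows the plant. We consider minimum-phase FIR systems whose noise is i.i.d. with a known positive Lipschitz density and a finite fourth moment. The binary outputs are flipped independently with unknown probabilities $p,q\in(0,1)$, $p+q\ne1$. Using linearly many inserted bits, Guo, Pei, Xue, Zhao and Zhang bounded the excess average tracking error by $O(\sqrt{\log\log n/n})$. We measure performance by the almost sure constant in that bound.

For a nonzero set point, we give an explicit $\mu^*$ such that $\mu^*\sqrt{n\log\log n}$ inserted bits are asymptotically necessary and sufficient to attain the known-plant constant. Necessity holds for every policy, at Lebesgue almost every parameter. Sufficiency holds at every parameter, for one recursive algorithm that adjusts its insertion rate online. For fixed insertion rates, we obtain the corresponding sharp condition for all references in a compact interval, without any excitation assumption.

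## 1 Introduction

Many cyber-physical systems close their control loops through threshold sensors and unprotected links. The controller receives one bit per sample, and an attacker may have changed that bit. A defense has to share the same narrow link with the measurements, so its communication cost matters.

Identification with binary sensors was developed in [2], and adaptive tracking without persistent excitation was treated in [3]. Data tampering was studied offline in [4] and recursively in [5]. Recent extensions cover privacy [6] and sensor networks [7], with algorithms that use the true flipping probabilities.

For unknown probabilities, Guo, Pei, Xue, Zhao and Zhang [1], following an idea in [4], insert known bits periodically and estimate the attack from the received copies. Their Theorem 8 states that the average tracking error satisfies $|J_n-\sigma^2|=O(\sqrt{\log\log n/n})$ almost surely. This order cannot be improved, because the noise alone produces it. What can be improved are the constant and the number of inserted bits, which is linear in $n$.

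In other adaptive problems, an uninformative optimal action is known to force expected regret of order $\sqrt n$ [8, 9]. There are also exact asymptotics for a particular linear-quadratic controller [10], almost sure bounds up to logarithmic factors [11], and a sharp constant for expected regret in a scalar probing model [12]. None of these works involves an insertion budget. We know of no earlier lower bound on the number of inserted bits needed for tracking.

Under the assumptions of Section 2, this paper makes the following contributions.

- A lower bound on the tracking constant is proved for nonzero set points, at almost every parameter. It covers arbitrary probing inputs and data-dependent insertion (Theorem 1).
- A recursive algorithm achieves the tracking order of [1] with $O(\sqrt{n\log\log n})$ inserted bits, for every reference in a known compact interval. Its constant is explicit, and boundedness of the input is proved (Theorem 2).
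- The two bounds meet at the smallest budget that gives the known-plant constant, and on an interval below it (Theorems 3 and 4). With the sample means of [1] in place of our attack estimates, the same control loop needs at least one third more bits (Proposition 5).

Section 2 formulates the problem and Section 3 states the lower bound. Section 4 gives the algorithm and the threshold, Section 5 evaluates it, and Section 6 concludes. The longer proofs are in the appendices.

**Notation.** Put $L_n=\log\log\max\{n,16\}$ and $a_n=\sqrt{nL_n}$. For $Q>0$, let $\|y\|_Q^2=y^TQy$, and let $\Pi_S^Q$ be the projection onto a compact convex set $S$ in this norm. We omit $Q$ when it is the identity. Constants in almost sure $O(\cdot)$ bounds may be random.

## 2 Model Formulation and Performance Benchmark

### 2.1 Model Description under Tampering and Insertion

We use the model of [1], with the output index shifted by one:
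$$y_k=\theta^T\varphi_k+w_k,\qquad \varphi_k=(u_k,\dots,u_{k-d+1})^T,\qquad s_k^0=1\{y_k\le C\}.$$
The threshold $C$ is known, and $u_k=0$ for $k\le0$. Independently for each transmitted bit, the channel turns 1 into 0 with probability $p$, and 0 into 1 with probability $q$. The received version of $s_k^0$ is $s_k$.

After each measurement, finitely many known bits may be sent through the same channel. Let $m_i(n)$ be the number of inserted bits of value $i$ up to time $n$, and let $m(n)=m_0(n)+m_1(n)$. A *policy* chooses inputs and insertions as measurable functions of an independent random seed and the bits received so far.

**Assumption A1.** The parameter $\theta$ lies in a known compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior. Every $\theta\in\Theta$ is minimum phase: $\sum_{i=1}^d\theta_i\zeta^{i-1}\ne0$ for $|\zeta|\le1$.

**Assumption A2.** The $w_k$ are i.i.d. with mean zero, variance $\sigma^2$ and finite fourth moment. Their distribution function $F$ is known and has a positive Lipschitz density $f$.

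**Assumption A3.** The unknown probabilities satisfy $0<p,q<1$ and $p+q\ne1$.

**Remark 1.** The noise in [1] may have time-varying conditional laws, so A2 is more restrictive in that respect. On the other hand, the tracking theorem of [1] requires more than four moments and assumes bounded closed-loop regressors. Here boundedness is derived from A1.

**Control Objective.** The reference $\{r_k\}$ is deterministic and lies in a known compact interval $\mathcal R$. The aim is to minimize
$$\mathcal L=\limsup_{n\to\infty}\frac{|J_n-\sigma^2|}{\sqrt{L_n/n}},\qquad J_n=\frac1n\sum_{k=1}^n(y_k-r_k)^2,$$
with as few inserted bits as possible.

### 2.2 Benchmark and Sensitivity Analysis

Write $x=(x_0,x_1)=(q,1-p)$, and let $\mathcal X$ be the open set of values allowed by A3. The full parameter is $\vartheta=(\theta,x)$. Put
$$\Delta=x_1-x_0,\qquad v_i=x_i(1-x_i),\qquad G(z)=F(C-z),\qquad \pi_x(z)=x_0+\Delta G(z).$$
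With $z_k=\theta^T\varphi_k$, the variables $\varepsilon_k=s_k-\pi_x(z_k)$ are martingale differences. Define
$$e_k=z_k-r_k,\qquad R_n=\sum_{k\le n}e_k^2,\qquad T_n=\sum_{k\le n}(w_k^2-\sigma^2),\qquad A=\sqrt{2\operatorname{Var}(w_1^2)}.$$

We use the Hoeffding–Azuma and Bernstein inequalities, and three further classical facts.

- **(F1)** If $\xi_k$ are martingale differences with bounded conditional variances and $g_k$ is predictable, then $\sum_{k\le n}g_k\xi_k=o(\sum_{k\le n}g_k^2)+O(1)$ a.s. [19, Lemma 2].
- **(F2)** Partial sums $S_n$ of centered i.i.d. variables with variance $s^2$ satisfy $\limsup\pm S_n/a_n=\sqrt2s$ a.s. [20]. On an enlarged space, $S_n=sB(n)+o(a_n)$ a.s. for a Brownian motion $B$ [21].
- **(F3)** Suppose independent centered variables are bounded by $K$ and have total variance $s^2$. Then the distribution function of their sum is uniformly within $O(K/s)$ of that of $N(0,s^2)$ (Berry–Esseen).

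**Lemma 1 (Benchmark).** Under A1–A3, every policy satisfies, almost surely,
$$\mathcal L=\limsup_{n\to\infty}\frac{T_n+R_n}{a_n}\ge A.$$
Moreover, $\mathcal L<\infty$ implies $R_n=O(a_n)$.

*Proof.* By (F1),
$$n(J_n-\sigma^2)=T_n+R_n+2\sum_{k\le n}e_kw_k=T_n+(1+o(1))R_n+O(1).$$
The claims follow from $R_n\ge0$ and $\limsup\pm T_n/a_n=A$. ∎

A controller that knows $\theta$ achieves $R_n=0$, so $A$ is the known-plant constant.

To first order, an error $\delta$ in $x$ is equivalent to an output offset $\ell(r)^T\delta$ at level $r$, where
$$\ell(r)=(\ell_0(r),\ell_1(r))^T=\frac{(1-G(r),\,G(r))^T}{\Delta f(C-r)}.$$
For insertion rates $\mu=(\mu_0,\mu_1)$, define
$$\tau_i(r)=|\ell_i(r)|\sqrt{v_i},\qquad V(r,\mu)=\frac{\tau_0(r)^2}{\mu_0}+\frac{\tau_1(r)^2}{\mu_1}.$$
Both of our bounds use the continuous nondecreasing function
$$\Lambda(V)=\max_{0\le\alpha\le1}\{A\alpha+2V(1-\alpha^2)\}=\begin{cases}A,&V\le A/4,\\[2pt] 2V+\dfrac{A^2}{8V},&V>A/4.\end{cases}\tag{1}$$
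Note that $\Lambda(V)>A$ exactly when $V>A/4$.

## 3 Lower Bound for Arbitrary Policies

### 3.1 Motivation

This subsection is heuristic. At a constant input, the measurements reveal only the number $\pi_x(z)$. An error in the gain can therefore be masked by an error in $x$. With $\mu_ia_n$ inserted bits of value $i$, the resulting output offset has variance about $V/a_n$, where $V=V(r,\mu)$.

An offset that produces $R_n=Da_n$ has probability about $(\log n)^{-D/(2V)}$. A noise excursion $T_n=\alpha Aa_n$ has probability about $(\log n)^{-\alpha^2}$. As in Strassen's law [21], the two recur together when $\alpha^2+D/(2V)\le1$. Maximizing their sum gives (1).

A policy can also learn $x$ by moving the output away from $r$. The information gained is at most proportional to the added cost, while $\Lambda$ has slope zero at $A/4$. Probing should therefore not move the threshold.

### 3.2 The Lower Bound

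Let $f_0=\sup f$, and let $f_1$ be the Lipschitz constant of $f$. For $r\ne0$, put
$$H=\frac{f_0^2}{\min\{G(r),1-G(r)\}}+\frac{f_0}{|r|}+2f_1,\qquad \Gamma=\frac{H^2}{\min\{v_0,v_1\}},\qquad V_1=\frac14\sqrt{A^2+\frac8\Gamma}>\frac A4.$$

**Theorem 1 (Lower Bound).** Let A1–A3 hold, let $r_k\equiv r\ne0$, and fix any policy. Define
$$\mathcal V=\liminf_{n\to\infty}a_n\left(\frac{\tau_0(r)^2}{m_0(n)}+\frac{\tau_1(r)^2}{m_1(n)}\right)\in[0,\infty].$$
For Lebesgue almost every $\vartheta$, almost surely on the event $\{m(n)=O(a_n)\}$,
$$\mathcal L\ge\Lambda(\min\{\mathcal V,V_1\}).$$

*Proof.* See Appendix A. ∎

**Remark 2.** Both exclusions are needed. For $r=0$, the zero input is optimal. A policy built for one particular $\theta$ attains $A$ there without any insertion. The proof uses a change of measure in the tradition of [13], and lower bounds outside a null set of parameters are familiar from [14].

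## 4 Sparse-Insertion Tracking Algorithm

### 4.1 Motivation and Algorithm

Attaining (1) requires three design choices.

First, the cost depends on all past estimates of $x$. We choose each new estimate so that the *time average of the estimates* equals an asymptotically efficient one. Define
$$n_0=0,\qquad n_j=\left\lceil e^{j/\sqrt{\log(j+2)}}\right\rceil+j,\qquad \nu_j=\sqrt{n_j}.$$
Epoch $j$ is the interval $(n_{j-1},n_j]$. Let $X_{j,i}$ be the mean of the received copies of the bits of value $i$ inserted in epoch $j$, and let $X_j=(X_{j,0},X_{j,1})$. Set
$$\bar X_j=\frac1{\nu_j}\sum_{l\le j}(\nu_l-\nu_{l-1})X_l,\qquad \hat x^{(j)}=\frac{\nu_jX_j+\nu_{j-1}\bar X_{j-1}}{\nu_j+\nu_{j-1}}.\tag{2}$$
The latest epoch holds a vanishing fraction of the inserted bits, but it receives about half of the weight.

Second, the loop must not amplify the error in $\hat x$. We use a gradient recursion, guided by the unit energy gain of the LMS algorithm [15], with the step size and telescoping argument of [16].

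Third, unit gain holds only where the sensor response is nearly linear. We keep the loop in that range with a confidence set. The set comes from a quasi-Newton recursion of the type in [1, 3], run only on samples chosen by a selective sampling rule as in [17].

The estimate also obeys a speed limit. By Lemma B.1, this limit alone gives $\|\varphi_k\|\le M$ for a deterministic $M=M(\Theta,\mathcal R)$. Put
$$\underline f=\min\{f(C-z):|z|\le M\max\nolimits_{\theta\in\Theta}\|\theta\|\}.$$

**Algorithm 1.** Choose a continuous rate map $\mu:\mathcal X\to(0,\infty)^2$. Initialize $\hat x^{(0)}\in\mathcal X$, $\hat\theta_1=\bar\theta_1\in\Theta$ and $Q_1=I$. Step 1 is performed once per epoch, and Steps 2–4 at each time $k$.

**Step 1: Insertion and attack estimation.** Let $\hat\mu_{j,i}$ be $\mu_i(\hat x^{(j-1)})$ clipped to $[1/j,j]$. If $\hat x^{(j-1)}\notin\mathcal X$, evaluate $\mu_i$ at $\hat x^{(0)}$ instead. During epoch $j$, insert
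$$K_{j,i}=\lceil\hat\mu_{j,i}(a_{n_j}-a_{n_{j-1}})\rceil$$
bits of value $i$, and use $\hat x_k=\hat x^{(j-1)}$. At the end of the epoch, compute (2).

**Step 2: Control and reception.** Choose $u_k$ so that $\hat\theta_k^T\varphi_k=r_k$. Let $\hat\Delta_k=\hat x_{k,1}-\hat x_{k,0}$, replaced by 1 if it vanishes. On receiving $s_k$, put $\hat s_k=(s_k-\hat x_{k,0})/\hat\Delta_k$.

**Step 3: Confidence set.** Call $k$ *selected* if $\varphi_k^TQ_k^{-1}\varphi_k>k^{-1/4}$. In that case set
$$Q_{k+1}=Q_k+\varphi_k\varphi_k^T,\qquad \bar\theta_{k+1}=\Pi_\Theta^{Q_{k+1}}\left\{\bar\theta_k+\underline f^{-1}Q_{k+1}^{-1}\varphi_k\big(G(\bar\theta_k^T\varphi_k)-\hat s_k\big)\right\}.$$
Otherwise leave both unchanged. For every $k$, write
$$\mathcal E_k=\{\theta'\in\Theta:\|\theta'-\bar\theta_k\|_{Q_k}\le\log(k+1)\}.$$

**Step 4: Gradient update.** Compute
$$\eta_k=\frac{G(r_k)-\hat s_k}{f(C-r_k)},\qquad \theta_k^+=\Pi_{\mathcal E_{k+1}}\{\hat\theta_k+k^{-1/2}\eta_k\varphi_k\}.$$
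Obtain $\hat\theta_{k+1}$ by moving from $\hat\theta_k$ toward $\theta_k^+$ through the distance $\min\{k^{-1/8},\|\theta_k^+-\hat\theta_k\|\}$.

**Remark 3.** A constant rate map gives a schedule fixed in advance, as in [1]. A nonconstant map requires that the sensor be told two integers per epoch.

### 4.2 Tracking Properties

**Theorem 2 (Tracking Error).** Under A1–A3, for every $\vartheta$ and every reference in $\mathcal R$, Algorithm 1 has bounded inputs. Almost surely, $m_i(n)/a_n\to\mu_i(x)$ and
$$\mathcal L\le\Lambda\Big(\max_{r\in\mathcal R}V(r,\mu(x))\Big).$$

*Proof.* See Appendix B. ∎

Thus any positive rates preserve the order in [1, Theorem 8], and sufficiently large finite rates give the best possible constant.

### 4.3 The Minimal Insertion Budget

**Theorem 3 (Set Points).** Let A1–A3 hold and let $\mathcal R=\{r\}$ with $r\ne0$. Define
$$\mu^*=\frac{4(\tau_0+\tau_1)^2}{A}=\frac4A\cdot\frac{\big[(1-G(r))\sqrt{q(1-q)}+G(r)\sqrt{p(1-p)}\big]^2}{(1-p-q)^2f(C-r)^2}.\tag{3}$$

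(i) Algorithm 1 with $\mu_i(x)=4\tau_i(\tau_0+\tau_1)/A$ satisfies $m(n)/a_n\to\mu^*$ and $\mathcal L=A$ almost surely, for every $\vartheta$.

(ii) For any policy and almost every $\vartheta$, almost surely, $\mathcal L=A$ implies $\limsup m(n)/a_n\ge\mu^*$.

(iii) Let $0<\varrho<1$. Multiplying the rates in (i) by $\varrho$ gives $\mathcal L\le\frac A2(\varrho+\varrho^{-1})$ almost surely. For any policy and almost every $\vartheta$ with $\varrho\ge A/(4V_1)$, the reverse inequality holds almost surely on $\{\limsup m(n)/a_n\le\varrho\mu^*\}$.

*Proof.* The rates in (i), multiplied by $\varrho\in(0,1]$, give $V=A/(4\varrho)$ and $\Lambda(V)=\frac A2(\varrho+\varrho^{-1})$. Theorem 2 and Lemma 1 yield (i) and the upper bound in (iii).

By Cauchy–Schwarz, $\tau_0^2/m_0+\tau_1^2/m_1\ge(\tau_0+\tau_1)^2/m$. Hence $\limsup m(n)/a_n\le\varrho\mu^*$ implies $\mathcal V\ge A/(4\varrho)$. Theorem 1 and $V_1>A/4$ give the remaining claims. ∎

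**Theorem 4 (Fixed Rates, General References).** Let A1–A3 hold and $\mathcal R\ne\{0\}$, and fix $\mu_0,\mu_1>0$. If
$$\max_{r\in\mathcal R}V(r,\mu)\le A/4,\tag{4}$$
then Algorithm 1 with these constant rates attains $\mathcal L=A$ almost surely, for every reference in $\mathcal R$.

Conversely, assign to each reference any policy with $\limsup m_i(n)/a_n\le\mu_i$ a.s. for $i=0,1$. Then, for almost every $\vartheta$ violating (4), some constant reference in $\mathcal R$ gives $\mathcal L>A$ almost surely.

*Proof.* Sufficiency follows from Theorem 2 and Lemma 1. For necessity, apply Theorem 1 to a countable dense subset of $\mathcal R\setminus\{0\}$. Use $\mathcal V\ge V(r,\mu)$ and the continuity of $V$ in $r$. ∎

The estimate (2) cannot be replaced by the ordinary sample means.

**Proposition 5 (Sample Means).** Let A1–A3 hold, with $\theta$ interior to $\Theta$ and $r_k\equiv r\ne0$. Replace Step 1 by the schedule $m_i(n)=\lfloor\mu_ia_n\rfloor$, where $\mu_i>0$. Let $\hat x_{k,i}$ be the mean of all received copies of the bits of value $i$ inserted before time $k$. Then
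$$\mathcal L\ge\Lambda\big(\tfrac43V(r,\mu)\big)\quad\text{a.s.}$$
In particular, this variant attains $A$ only if $\mu_0+\mu_1\ge\frac43\mu^*$.

*Proof.* See Appendix C. ∎

## 5 Numerical Example

Take standard Gaussian noise, $C=1$, and the two attacks of [1, Example 1]. Then $A=2$. The periodic scheme of that example inserts $5\times10^7$ bits by time $n=10^8$. The table evaluates the asymptotic formula (3) and is not a simulation.

| $(p,q)$ | $r$ | $\mu^*$ | $\mu^*a_n$ at $n=10^8$ |
|---|---|---|---|
| $(0.2,0.3)$ | 1 | 9.26 | $1.6\times10^5$ |
| $(0.8,0.9)$ | 1 | 3.14 | $5.4\times10^4$ |
| $(0.2,0.3)$ | 3 | 573 | $9.8\times10^6$ |
| $(0.8,0.9)$ | 3 | 128 | $2.2\times10^6$ |

The budget grows quickly as the set point moves away from the sensor threshold. It depends on neither $\theta$ nor the order $d$.

## 6 Concluding Remarks

Under A1–A3, the known-plant tracking constant at a nonzero set point costs $\mu^*\sqrt{n\log\log n}$ inserted bits. No policy can lower this cost on a set of parameters of positive measure.

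Our algorithm is designed for the tracking error, and we do not claim for it the logarithmic regret bound stated in [1]. The optimal constant is also not determined here for $V>V_1$, where probing may become useful. Dependent noise and time-varying attacks are further directions.

## Appendix A. Proof of Theorem 1

Put $N_j=j^j$ and $h_n=(L_n/n)^{1/4}$. Then
$$L_{N_j}\sim\log j,\qquad N_{j-1}/N_j\to0,\qquad nh_n^2=a_n,\qquad a_nh_n^2=L_n.$$
Let $\mathcal D=\operatorname{int}\Theta\times\mathcal X$ and $v_{\min}=\min\{v_0,v_1\}$.

The *record* consists of the seed and all received bits, and $\mathcal G$ is its $\sigma$-field. Inputs and insertions are functions of the record. Hence $z_k$, $R_n$ and $\varepsilon_k$ can be evaluated on the same record under different parameters.

Given $\gamma>0$, truncate and center $w^2$ to obtain a bounded nonconstant function $\psi$ with
$$\mathbb E\psi(w_1)=0,\qquad 2\operatorname{Var}(w_1^2-\psi(w_1))\le\gamma^2.$$
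Put $\kappa=\mathbb E\psi(w_1)^2$, so that $\sqrt{2\kappa}\ge A-\gamma$. Define
$$\beta_x(z)=\frac{\Delta\int_{-\infty}^{C-z}\psi(w)f(w)\,dw}{\pi_x(z)(1-\pi_x(z))},\qquad \beta=\beta_x(r),\qquad v=\pi_x(r)(1-\pi_x(r)),$$
$$\kappa_0=\kappa-\beta^2v,\qquad Y_n(\vartheta)=R_n+\beta\sum_{k\le n}\varepsilon_k.$$
The first lemma accounts for the part of the noise that the record does not reveal.

**Lemma A.1.** The number $\kappa_0$ is positive and continuous in $x$. Almost surely on $\{R_n=O(a_n)\}$, for all rational $y$ and $b>0$,
$$\sum_jj^{-b}1\{Y_{N_j}(\vartheta)\ge ya_{N_j}\}=\infty\quad\Longrightarrow\quad\mathcal L\ge y+\sqrt{2\kappa_0b}-\gamma.$$

*Proof.* In the joint density of the noises and received bits, $w_k$ appears only in the factor $f(w_k)P(s_k\mid w_k,z_k)$. Hence the $w_k$ are independent given $\mathcal G$, and the conditional law of $w_k$ depends only on $(z_k,s_k)$. Since $s_k$ is binary,
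$$\mathbb E[\psi(w_k)\mid\mathcal G]=\beta_x(z_k)\varepsilon_k.$$

When $z_k=r$, the number $\kappa_0$ is the mean conditional variance of $\psi(w_k)$ given $s_k$. It is positive because both conditional densities are positive everywhere. Continuity is clear from the formula.

Let $U_n=\sum_{k\le n}(\psi(w_k)-\beta_x(z_k)\varepsilon_k)$, and work on $\{R_n=O(a_n)\}$. The function $\beta_x$ is bounded and Lipschitz, so (F1) gives $\sum_{k\le n}(\beta_x(z_k)-\beta)\varepsilon_k=o(a_n)$. Lemma 1 and (F2), applied to $w_k^2-\sigma^2-\psi(w_k)$, now give
$$\mathcal L\ge\limsup_n\,(Y_n+U_n)/a_n-\gamma.\tag{5}$$

The bounded adapted variables $\operatorname{Var}(\psi(w_k)\mid\mathcal G)$ have predictable means $\kappa_0+O(|e_k|)$. Their averages therefore tend to $\kappa_0$ almost surely.

Condition on $\mathcal G$ and fix $0<t<\sqrt{2\kappa_0b}$. By (F3) and the normal tail estimate, for large $j$,
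$$P(U_{N_j}-U_{N_{j-1}}\ge ta_{N_j}\mid\mathcal G)\ge j^{-b}.$$
These events are conditionally independent. If the series in the lemma diverges, infinitely many of them occur at indices with $Y_{N_j}\ge ya_{N_j}$. Hoeffding's inequality and Borel–Cantelli give $U_{N_{j-1}}=o(a_{N_j})$. Use (5) and let $t\uparrow\sqrt{2\kappa_0b}$. ∎

We next construct nearby parameters that are hard to detect. Let $n=N_j$, $h=h_n$ and $\xi=(\xi_0,\xi_1,\xi_2)$. Define $x^\sharp$, $r'$ and $\vartheta'=(\theta',x')$ by
$$x^\sharp=x+h(\xi_0,\xi_1),\qquad \pi_{x^\sharp}(r')=\pi_x(r),\qquad \theta'=\frac{r'}r\theta,\qquad x'=x^\sharp-h^2\xi_2(1,1).\tag{6}$$
Write $\ell\cdot\xi=\ell_0(r)\xi_0+\ell_1(r)\xi_1$. For $\vartheta$ in a compact set $\mathcal K\subset\mathcal D$, bounded $\xi$ and large $j$, the point $\vartheta'$ is well defined and lies in $\mathcal D$. Moreover,
$$r'-r=h\,\ell\cdot\xi+O(h^2).$$

For fixed $\xi$, the map (6) translates $x$ and dilates $\theta$. The dilation factor depends only on $x$ and tends to 1 uniformly. Hence, for large $j$ and every measurable $g\ge0$,
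$$\int_{\mathcal K}g(\vartheta')\,d\vartheta\le2\int_{\mathcal D}g(\vartheta)\,d\vartheta.\tag{7}$$

For each bit received up to time $n$, take the Kullback–Leibler divergence of its conditional law under $\vartheta$ from that under $\vartheta'$. Let $\mathcal H$ be the sum of these divergences. Put
$$\chi(\xi)=f_0|\xi_1-\xi_0|+(f_0/|r|+2f_1)\,|\ell\cdot\xi|.$$

**Lemma A.2.** Fix $\mathcal K$, a bounded set of vectors $\xi$, and $K<\infty$. Consider $\vartheta\in\mathcal K$ and records satisfying
$$R_{N_l}+m(N_l)+\Big|\sum_{k\le N_l}\varepsilon_k\Big|\le Ka_{N_l}\quad\text{for all }l.\tag{8}$$
Put $c=R_n/a_n$ and $\bar e=h\sum_{k\le n}e_k/a_n$, so that $|\bar e|\le\sqrt K$. There is a uniformly bounded quantity $t_0$, not depending on $\xi_2$, for which the following hold with $t=\xi_2+t_0$, uniformly as $j\to\infty$:
$$\frac{Y_n(\vartheta')}{a_n}=c+(\ell\cdot\xi)^2+2(\ell\cdot\xi)\bar e+\beta t+\frac\beta{a_n}\sum_{k\le n}\varepsilon_k+o(1),\tag{9}$$
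$$\frac{\mathcal H}{\log j}\le\frac12\left[\sum_{i=0}^1\frac{m_i(n)\xi_i^2}{v_ia_n}+\frac{\chi(\xi)^2c}{v_{\min}}+\frac{t^2}v\right]+o(1),\tag{10}$$
$$\max_{l<j}\frac{|Y_{N_l}(\vartheta')-Y_{N_l}(\vartheta)|}{a_{N_l}}=o(1).\tag{11}$$

*Proof.* Let $\rho(z)=\pi_x(z)-\pi_{x^\sharp}(r'z/r)$. Then $\rho(r)=0$ and
$$\rho(z)=-h\xi_0-h(\xi_1-\xi_0)G(z)+(x_1^\sharp-x_0^\sharp)\int_1^{r'/r}zf(C-\lambda z)\,d\lambda.$$
For $|\lambda|\le2$, we have $|zf(C-\lambda z)-rf(C-\lambda r)|\le(f_0+2|r|f_1)|z-r|$. Therefore
$$|\rho(z)|\le(\chi(\xi)+o(1))\,h\,|z-r|\quad\text{for all }z\in\mathbb R.\tag{12}$$
Also $\sup_z|\rho(z)|\to0$, because $G(\lambda z)\to G(z)$ uniformly as $\lambda\to1$.

Under $\vartheta'$, the error $e_k$ becomes $(r'/r)e_k+r'-r$. The innovation $\varepsilon_k$ becomes $\varepsilon_k+\delta_k$, where $\delta_k=h^2\xi_2+\rho(z_k)$. Set $t_0=a_n^{-1}\sum_{k\le n}\rho(z_k)$, which is bounded by (12) and Cauchy–Schwarz. Then $\sum_{k\le n}\delta_k=ta_n$. Expanding the squares and using $\beta_{x'}(r)=\beta+O(h)$ gives (9).

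At time $N_l$, the same expansion and (8) bound the ratio in (11) by $O(h_{N_j}/h_{N_l})$. This tends to zero uniformly in $l<j$.

The inserted bits contribute the first term of (10). The measurements contribute $(\frac12+o(1))\sum_{k\le n}\omega_k\delta_k^2$ to $\mathcal H$, where
$$\omega_k=\frac1{\pi_x(z_k)(1-\pi_x(z_k))}\le\frac1{v_{\min}},\qquad \omega_k=\frac1v+O(|e_k|).$$
Write $\delta_k=h^2t+\rho_k^\circ$. Then $\sum\rho_k^\circ=0$ and $\sum(\rho_k^\circ)^2\le\sum\rho(z_k)^2$. The three terms of $\sum\omega_k\delta_k^2$ satisfy
$$h^4t^2\sum\omega_k=(t^2/v+o(1))L_n,$$
$$2h^2t\sum(\omega_k-1/v)\rho_k^\circ=O(h^3R_n)=o(L_n),$$
$$\sum\omega_k(\rho_k^\circ)^2\le(\chi(\xi)^2c/v_{\min}+o(1))L_n.$$
This proves (10). ∎

*Proof of Theorem 1.*

**Step 1: A bad set of positive measure.** Suppose the theorem fails, and let $\mathbb Q(d\vartheta,d\omega)=d\vartheta\,P_\vartheta(d\omega)$. Azuma's inequality gives $\sum_{k\le N_l}\varepsilon_k=O(a_{N_l})$ a.s. By Lemma 1, the continuity of $\Lambda$ and countable additivity, we can choose rationals $V,\gamma>0$, a compact set $\mathcal K\subset\mathcal D$, a constant $K$, and a set $E$ with $\mathbb Q(E)>0$, on which:

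- $\vartheta\in\mathcal K$, $V\le V_1$, and (8) holds;
- $a_n\sum_i\tau_i^2/m_i(n)\ge V$ for all $n\ge K$;
- $\mathcal L<\Lambda(V)-6\gamma$.

Fix $\psi$ for this $\gamma$.

**Step 2: Choice of the perturbation.** Take a point of $E$ and a large $j$, and let $n=N_j$. Choose weights $\lambda_0+\lambda_1=1$ proportional to $\tau_i^2/m_i(n)$. If some $m_i(n)$ is zero, put all the weight on one such index. In both cases,
$$\sum_i\lambda_i^2m_i(n)/\tau_i^2\le a_n/V.$$
Define
$$I=\frac1V+\Gamma c,\qquad \alpha=\min\{1,AI/4\},\qquad D=\frac{2(1-\alpha^2)}I,\qquad b^*=\frac{\alpha^2\kappa_0}\kappa.$$
Take $\xi_i=\pm\sqrt D\,\lambda_i/\ell_i(r)$ for $i=0,1$, with the common sign chosen so that $(\ell\cdot\xi)\bar e\ge0$. Then choose $\xi_2$ so that $t=\alpha\beta v\sqrt{2/\kappa}$.

These vectors $\xi$ lie in a fixed bounded set, and $b^*\in[b_0,1]$ for a fixed $b_0>0$. We have $(\ell\cdot\xi)^2=D$. Since $\xi_0\xi_1\ge0$ and $|\ell_i(r)|\ge\min\{G(r),1-G(r)\}/f_0$, we also have $\chi(\xi)\le H\sqrt D$. The main term of (10) is therefore at most
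$$DI/2+\alpha^2\beta^2v/\kappa=1-b^*.\tag{13}$$

The first four terms of (9) sum to at least $y^*:=c+D+\beta t$. By (1),
$$y^*+\sqrt{2\kappa_0b^*}=c+D+\alpha\sqrt{2\kappa}\ge c+\Lambda(1/I)-\gamma\ge\Lambda(V)-\gamma.\tag{14}$$
For the last inequality, note that $I\mapsto\Lambda(1/I)$ has derivative $-(2/I^2-A^2/8)^+$. This is at least $-1/\Gamma$ for $I\ge1/V_1$.

**Step 3: Reduction to finitely many perturbations.** Fix a rational $\eta\in(0,b_0/4)$ with $6\kappa\eta\le\gamma^2$. Choose $b\in\eta\mathbb Z\cap(b^*-3\eta,b^*-2\eta]$, and then $y\in\gamma\mathbb Z$ with
$$\Lambda(V)-5\gamma<y+\sqrt{2\kappa_0b}\le\Lambda(V)-4\gamma.\tag{15}$$
The pairs $(y,b)$ range over a fixed finite set $\mathcal P$. Since $\sqrt{2\kappa_0b^*}-\sqrt{2\kappa_0b}\le\gamma$, inequality (14) gives $y^*\ge y+2\gamma$.

By Lemma A.1, almost everywhere on $E$, every pair in $\mathcal P$ that satisfies (15) gives a convergent series. Shrink $E$, keeping its measure positive, so that all such pairs satisfy
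$$\sum_ll^{-b}1\{Y_{N_l}(\vartheta)\ge ya_{N_l}\}\le K'\tag{16}$$
for one constant $K'$.

Round $(\xi_0,\xi_1)$ to a fine fixed grid. Then choose $\xi_2$ on the grid so that $t$ is within one mesh of its target. The resulting vectors lie in a finite set $\mathcal N$ that does not depend on $j$. The main terms of (9) and (10) are uniformly Lipschitz in $(\xi_0,\xi_1,t)$. Hence, for a fine enough mesh and large $j$, (13) and $y^*\ge y+2\gamma$ give
$$\mathcal H\le(1-b-\eta)\log j,\qquad Y_n(\vartheta')\ge(y+\gamma)a_n,\tag{17}$$
provided that $|\sum_{k\le n}\varepsilon_k|\le a_nL_n^{-1/4}$.

**Step 4: Change of measure.** For fixed $\xi\in\mathcal N$, let $Z_{j,\xi}$ be the likelihood ratio $dP_{\vartheta'}/dP_\vartheta$ of the record up to time $n$. Let $\mathcal T_j$ be the event that

- $|\sum_{k\le n}\varepsilon_k|\le a_nL_n^{-1/4}$, and
- $\log Z_{j,\xi}\ge-\mathcal H-\eta\log j$ for each $\xi\in\mathcal N$ with $\mathcal H\le\log j$.

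Under $P_\vartheta$, the quantity $\log Z_{j,\xi}+\mathcal H$ is a martingale sum. All bit probabilities stay in a compact subinterval of $(0,1)$, so its predictable variance is $O(\mathcal H)$. Stop the sum before the accumulated divergence exceeds $\log j$. Chebyshev's inequality, applied to the stopped sums and to $\sum\varepsilon_k$, shows that $P_\vartheta(\mathcal T_j)\to1$ uniformly on $\mathcal K$.

For $\vartheta\in\mathcal D$, define the following event, which depends only on the record up to time $N_j$:
$$B_j^{y,b}(\vartheta)=\Big\{Y_{N_j}(\vartheta)\ge(y+\gamma)a_{N_j},\quad \sum_{l<j}l^{-b}1\{Y_{N_l}(\vartheta)\ge(y+\gamma)a_{N_l}\}\le K'\Big\}.$$
By construction, on every record,
$$\sum_jj^{-b}1_{B_j^{y,b}(\vartheta)}\le K'+1.\tag{18}$$

On $E\cap\mathcal T_j$, for large $j$, the choice of Step 3 has $Z_{j,\xi}\ge j^{-(1-b)}$. By (11), (16) and (17), the record also lies in $B_j^{y,b}(\vartheta')$. Thus
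$$\frac1j\,1_{E\cap\mathcal T_j}\le\sum_{\xi\in\mathcal N}\sum_{(y,b)\in\mathcal P}j^{-b}Z_{j,\xi}\,1_{B_j^{y,b}(\vartheta')}.$$
Integrate with respect to $\mathbb Q$ over $\vartheta\in\mathcal K$, and use (7):
$$\frac{\mathbb Q(E)-o(1)}j\le2|\mathcal N|\sum_{(y,b)\in\mathcal P}j^{-b}\int_{\mathcal D}P_\vartheta\big(B_j^{y,b}(\vartheta)\big)\,d\vartheta.$$
The right side is summable in $j$ by (18), since $\mathcal D$ has finite volume. The left side is not summable, which is a contradiction. ∎

## Appendix B. Proof of Theorem 2

The first lemma is the standard slow-variation argument [18].

**Lemma B.1.** Suppose that $\hat\theta_k\in\Theta$, $\|\hat\theta_{k+1}-\hat\theta_k\|\le k^{-1/8}$ and $\hat\theta_k^T\varphi_k\in\mathcal R$ for all $k$. Then $\|\varphi_k\|\le M(\Theta,\mathcal R)$.

*Proof.* The control equation gives
$$\varphi_k=\Phi(\hat\theta_k)\varphi_{k-1}+(r_k/\hat\theta_{k,1},0,\dots,0)^T.$$
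Here $\Phi(\theta)$ is the companion matrix with first row $-(\theta_2,\dots,\theta_d,0)/\theta_1$. By A1 it is continuous and stable on the compact set $\Theta$. Hence $\sup_\Theta\|\Phi(\theta)^N\|\le1/4$ for some $N$. By the speed limit, after a deterministic time every product of $N$ consecutive matrices has norm at most $1/2$. The forcing term is bounded, and the claim follows. ∎

**Lemma B.2 (Unit Gain).** Run Steps 2–4 with any predictable estimates satisfying $\|\hat x_k-x\|^2=O(k^{-2/5})$ a.s. Put $c_k=\ell(r_k)^T(\hat x_k-x)$. Then
$$R_n\le(1+o(1))\sum_{k\le n}c_k^2+O(\sqrt n)\quad\text{a.s.}$$

*Proof.* Since $\hat\Delta_k\to\Delta\ne0$, the sequences $1/\hat\Delta_k$, $\hat s_k$ and $\eta_k$ are bounded almost surely. By Lemma B.1, so is $e_k$.

*Selected times.* Let $S_n$ be the number of selected times up to $n$. Then
$$(1+n^{-1/4})^{S_n}\le\det Q_{n+1}\le(1+M^2n)^d,$$
so $S_n=O(n^{1/4}\log n)$.

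Write $\hat s_k=G(z_k)+b_k+\varepsilon_k/\hat\Delta_k$, where $b_k^2=O(k^{-2/5})$. Summation over dyadic intervals shows that $\sum b_k^2$ over the selected times is finite.

Let $W_k=\|\theta-\bar\theta_k\|_{Q_k}^2$ and $\bar e_k=(\theta-\bar\theta_k)^T\varphi_k$. At a selected time, the projection property and the mean value theorem give
$$W_{k+1}\le W_k-\bar e_k^2+2\underline f^{-1}\bar e_k(b_k+\varepsilon_k/\hat\Delta_k)+O(\varphi_k^TQ_{k+1}^{-1}\varphi_k).$$
Sum this over the selected times. Use (F1) together with
$$2\underline f^{-1}|\bar e_kb_k|\le\tfrac12\bar e_k^2+O(b_k^2),\qquad \varphi_k^TQ_{k+1}^{-1}\varphi_k\le\log\frac{\det Q_{k+1}}{\det Q_k}.$$
The result is $W_n=O(\log n)$. Hence $\theta\in\mathcal E_k$ for all large $k$.

*Capped times.* Call $k$ *capped* if $\hat\theta_{k+1}\ne\theta_k^+$, and put $D_k=\operatorname{dist}(\hat\theta_k,\mathcal E_k)$. If $k$ is not capped, then $D_{k+1}=0$. If $k$ is capped but not selected, then $\mathcal E_k\subset\mathcal E_{k+1}$, and for large $k$,
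$$D_{k+1}\le\|\theta_k^+-\hat\theta_k\|-k^{-1/8}\le D_k+O(k^{-1/2})-k^{-1/8}\le D_k-\tfrac12k^{-1/8}.$$
Thus $D_k$ eventually increases only at selected times, each time by at most $\operatorname{diam}\Theta$. There are therefore $O(n^{3/8}\log n)$ capped times up to $n$.

Call $k$ *regular* if it is not selected and $k-1$ is not capped. All but $o(\sqrt n)$ of the times up to $n$ are regular. At large regular times, both $\theta$ and $\hat\theta_k$ lie in $\mathcal E_k$, so
$$|e_k|\le\|\theta-\hat\theta_k\|_{Q_k}\|\varphi_k\|_{Q_k^{-1}}\le2k^{-1/8}\log(k+1)\to0.\tag{19}$$

*Gradient recursion.* For large $k$, the fact that $\theta\in\mathcal E_{k+1}$ gives
$$\sqrt k\big(\|\theta-\hat\theta_{k+1}\|^2-\|\theta-\hat\theta_k\|^2\big)\le-2e_k\eta_k+O(k^{-1/2})+O(1)\,1\{k\text{ capped}\}.\tag{20}$$
At capped times we used the convexity of the squared norm. Since $\Theta$ is bounded, summation by parts yields $\sum_{k\le n}e_k\eta_k\le O(\sqrt n)$.

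For large $k$, direct substitution gives
$$\eta_k=\frac\Delta{\hat\Delta_k}\left[\frac{G(r_k)-G(z_k)}{f(C-r_k)}+c_k\right]-\frac{\varepsilon_k}{\hat\Delta_kf(C-r_k)}.\tag{21}$$
By (F1), the last term contributes $o(R_n)+O(1)$ to $\sum_{k\le n}e_k\eta_k$. By (19), the bracket equals $(1+o(1))e_k+c_k$ at regular times. The bracket contributes $o(\sqrt n)$ in total at the other times. Since $e_k(e_k+c_k)\ge(e_k^2-c_k^2)/2$, the lemma follows. ∎

**Lemma B.3.** Let $y_1,y_2,\dots$ be vectors in a Euclidean space. Form $\bar y_j$ and $\hat y_j$ from them as in (2). Then
$$\sum_{j\le J}(n_j-n_{j-1})\|\hat y_j\|^2\le\nu_J\sum_{j\le J}(\nu_j-\nu_{j-1})\|y_j\|^2.$$

*Proof.* By (2),
$$\nu_j\bar y_j-\nu_{j-1}\bar y_{j-1}=(\nu_j-\nu_{j-1})y_j,\qquad n_j\bar y_j-n_{j-1}\bar y_{j-1}=(n_j-n_{j-1})\hat y_j.$$
Apply the identity $\|ta-sb\|^2=(t-s)(t\|a\|^2-s\|b\|^2)+ts\|a-b\|^2$ to both relations, and sum:
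$$\sum_{j\le J}(\nu_j-\nu_{j-1})\|y_j\|^2=\nu_J\|\bar y_J\|^2+\sum_{j=2}^J\frac{\nu_j\nu_{j-1}}{\nu_j-\nu_{j-1}}\|\bar y_j-\bar y_{j-1}\|^2,$$
$$\sum_{j\le J}(n_j-n_{j-1})\|\hat y_j\|^2=n_J\|\bar y_J\|^2+\sum_{j=2}^J\frac{n_jn_{j-1}}{n_j-n_{j-1}}\|\bar y_j-\bar y_{j-1}\|^2.$$
The ratios of corresponding coefficients are $\nu_J$ and $\nu_j\nu_{j-1}/(\nu_j+\nu_{j-1})\le\nu_J$. ∎

**Lemma B.4.** Let $\|y\|_*^2=\sum_i\mu_i(x)y_i^2/v_i$. Under Algorithm 1, almost surely, $m_i(n)/a_n\to\mu_i(x)$, $\|\hat x_k-x\|^2=O(k^{-1/2}L_k)$, and
$$\limsup_{n\to\infty}\left[\Big(\frac{T_n^+}{Aa_n}\Big)^2+\frac1{2a_n}\sum_{k\le n}\|\hat x_k-x\|_*^2\right]\le1.\tag{22}$$

*Proof.* The epochs satisfy
$$L_{n_j}\sim\log j,\qquad \log\frac{\nu_j}{\nu_{j-1}}\sim\frac1{2\sqrt{\log j}},\qquad n_{j+1}-n_j\sim n_j-n_{j-1},$$
$$a_{n_j}-a_{n_{j-1}}\sim(\nu_j-\nu_{j-1})\sqrt{\log j}\sim\nu_j/2.$$

Put $\zeta_{j,i}=\sqrt{K_{j,i}/v_i}\,(X_{j,i}-x_i)$. Each $K_{j,i}$ depends only on inserted bits received earlier. The array $(\zeta_{j,i})$ is therefore independent of $(w_k)$. Hoeffding's inequality, applied conditionally, gives $\zeta_{j,i}^2=O(\log j)$ a.s.

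Clipping ensures that $K_{j,i}\ge\nu_j/(3j)$ for large $j$. Hence $X_j\to x$, $\hat x^{(j)}\to x$ and $\hat\mu_{j,i}\to\mu_i(x)$, which proves the first claim. Now $\|X_j-x\|^2=O(\log j/\nu_j)$. Summation in (2) gives the second claim:
$$\|\bar X_j-x\|^2+\|\hat x^{(j)}-x\|^2=O(\log j/\nu_j).\tag{23}$$

Let $n_J<n\le n_{J+1}$ and $J_0=J-\lceil(\log J)^{3/4}\rceil$. The ratio $\nu_J/\nu_{J_0}$ grows faster than every power of $\log J$. Split the errors $X_j-x$ into those with $j\le J_0$ and those with $J_0<j\le J$. By linearity, each $\hat x^{(j)}-x$ splits accordingly.

The early part is bounded by (23) when $j\le J_0$. When $j>J_0$, it equals $\nu_{J_0}(\bar X_{J_0}-x)/(\nu_j+\nu_{j-1})$. Its squared norms, weighted by $n_j-n_{j-1}$, therefore sum to $O(\nu_{J_0}\log^2J)=o(a_n)$.

Apply Lemma B.3 to the late part, and combine the two parts by Minkowski's inequality. This gives
$$\frac1{2a_n}\sum_{k\le n}\|\hat x_k-x\|_*^2\le\frac{1+o(1)}{2\log J}\sum_{J_0<j\le J}\sum_i\zeta_{j,i}^2+o(1).\tag{24}$$

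By (F2), $T_n=(A/\sqrt2)B(n)+o(a_n)$, where $B$ can be taken independent of the array. Let $Z_J=\max_{t\le n_{J+1}}B(t)/\sqrt{n_{J+1}}$. The first term of (22) is at most $(1+o(1))Z_J^2/(2\log J)+o(1)$.

Fix $0<\delta<1$, and choose $\eta\in(0,1/2)$ with $(1-2\eta)(1+\delta)>1$. Let $U$ be $Z_J$ or one of the $|\zeta_{j,i}|$ in (24). By the reflection principle or Bernstein's inequality, for large $J$,
$$P(U>t\mid\text{preceding variables})\le2e^{-(1-\eta)t^2/2},\qquad 0\le t\le2\sqrt{\log J}.$$
Hence $\exp\{\frac{1-2\eta}2\min(U^2,4\log J)\}$ has conditional mean at most a constant $C_\eta$. Truncation at $4\log J$ does not change the event below, so Markov's inequality gives
$$P\Big(Z_J^2+\sum_{J_0<j\le J}\sum_i\zeta_{j,i}^2>2(1+\delta)\log J\Big)\le C_\eta^{2(J-J_0)+1}J^{-(1-2\eta)(1+\delta)}.$$
This is summable because $J-J_0=o(\log J)$. Apply Borel–Cantelli and let $\delta\downarrow0$ to obtain (22). ∎

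*Proof of Theorem 2.* Lemmas B.1 and B.4 give the claims on the inputs and the insertion counts. Put $\bar V=\max_{r\in\mathcal R}V(r,\mu(x))$ and $\alpha_n=T_n^+/(Aa_n)$. By Cauchy–Schwarz, $c_k^2\le\bar V\|\hat x_k-x\|_*^2$. Since $\sqrt n=o(a_n)$, Lemmas B.2 and B.4 give $\alpha_n\le1+o(1)$ and
$$\frac{T_n+R_n}{a_n}\le A\alpha_n+2\bar V(1-\alpha_n^2)+o(1)\le\Lambda(\bar V)+o(1).$$
Lemma 1 completes the proof. ∎

## Appendix C. Proof of Proposition 5

By (F2), $\|\hat x_k-x\|^2=O(L_k/a_k)$. Hence Lemma B.2 applies, and both $\sum_{k\le n}c_k^2$ and $R_n$ are $O(a_n)$. We first show that
$$R_n=\sum_{k\le n}c_k^2+o(a_n).\tag{25}$$

For large $k$, put $\theta_k^\circ=r\theta/(r-c_k)$. This point lies in $\Theta$, and
$$\|\theta_k^\circ-\theta\|_{Q_{k+1}}^2=O(c_k^2k^{1/4}\log k)\to0.$$
Since $W_{k+1}=O(\log k)$, it follows that $\theta_k^\circ\in\mathcal E_{k+1}$ eventually. Therefore (20) holds with $\theta_k^\circ$ in place of $\theta$, and with $e_k$ replaced by
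$$e_k^\circ=(\theta_k^\circ-\hat\theta_k)^T\varphi_k=\frac r{r-c_k}(e_k+c_k).$$

A bit inserted at time $k$ changes $c_k$ by $O(1/a_k)$. The motion of $\theta_k^\circ$ thus adds
$$O\Big(\sum_{k\le n}\sqrt k\,|c_{k+1}-c_k|\Big)=O\Big(\sum_{k\le n}\frac{m(k)-m(k-1)}{\sqrt{L_k}}\Big)=o(a_n)$$
to the summed inequality. Hence $\sum_{k\le n}e_k^\circ\eta_k\le o(a_n)$. By (19), (21) and (F1), this sum equals $\sum_{k\le n}(e_k+c_k)^2+o(a_n)$. This proves (25).

Take $n=N_j$ and $h_n$ as in Appendix A, and fix $g>0$. Since $c_k^2\ge2gh_nc_k-g^2h_n^2$, we have
$$T_n+R_n\ge\frac A{\sqrt2}B(n)+2gh_n\sum_{k\le n}c_k-g^2a_n+o(a_n),\tag{26}$$
where $B$ is independent of the inserted bits.

Up to a negligible initial term, $2gh_n\sum_{k\le n}c_k$ is a weighted sum of independent centered bits, with weights $O(1/h_n)$. Write $V=V(r,\mu)$. We have $\operatorname{Cov}(c_k,c_l)\sim V/a_{\max(k,l)}$ and
$$\sum_{k,l\le n}\frac1{a_{\max(k,l)}}\sim\frac{4n^2}{3a_n}.$$
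The variance of the weighted sum is therefore asymptotic to $\frac{16}3g^2Vn$.

The bits inserted up to time $N_{j-1}$ have total squared weight $O(a_{N_{j-1}}/h_n^2)=o(n)$. By Hoeffding's inequality, they contribute $o(a_n)$ almost surely. Also $B(N_{j-1})=o(a_n)$.

After these parts are removed, the random terms in (26) are independent over $j$. Their variances are $(\frac12A^2+\frac{16}3g^2V+o(1))n$. By (F3), their distribution functions are within $O(n^{-1/4})$ of normal. The second Borel–Cantelli lemma and Lemma 1 give
$$\mathcal L\ge\sqrt{A^2+\tfrac{32}3g^2V}-g^2\quad\text{a.s.}$$
The supremum over rational $g>0$ equals $\Lambda(4V/3)$.

Finally, $\Lambda(4V/3)=A$ requires $V\le3A/16$. Since $V\ge(\tau_0+\tau_1)^2/(\mu_0+\mu_1)$, this forces $\mu_0+\mu_1\ge\frac43\mu^*$. ∎
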